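\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\step}[1]{\smallskip\noindent\textit{\textbf{Step (#1)}}:}

\title{Comparison of Information Structures for Zero-Sum Games\\
in Standard Borel Spaces by Least Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a zero-sum game with incomplete information, one information structure is
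better for the maximizer than another if it never yields a smaller value. For
finite spaces, P\k{e}ski showed that this happens exactly when the two
structures can be made equal by garbling the maximizer's measurement in the
first and the minimizer's measurement in the second. Hogeboom-Burr and
Y\"uksel gave a standard Borel version, for games with compact action spaces
and bounded costs that are continuous in the actions. We give a short proof of
their theorem. We choose the two garblings to minimize a sum of squared errors
and use the residual as the cost function of a game; the ordering of the values
in this one game forces the residual to vanish. The argument rests on standard
measure theory and weak compactness in $L^2$, and uses neither Blackwell's
theorem nor a topology on probability measures. It applies to all standard
Borel state and measurement spaces, without the original assumptions of
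absolute continuity and of compact measurement spaces.
\end{abstract}

\section{Introduction}

A decision maker who acts on a noisy measurement of a hidden state may ask
which of two measurement channels is more useful. For finite spaces, Blackwell
\cite{Blackwell53} proved that one channel is at least as useful as another in
every decision problem exactly when the second can be simulated from the first.

With several decision makers, a measurement also carries information about what
the others have seen, so the object to be compared is the joint law of the
state and all the measurements. In zero-sum games such laws can be compared
through the value. This comparison was studied by Gossner and Mertens
\cite{GM}, and P\k{e}ski \cite{Peski} characterized it for finite spaces by a
pair of garblings, one for each player. Gensbittel, P\k{e}ski and Renault
\cite{GPR19,GPR22} found a quantitative version for a finite set of states.
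Hogeboom-Burr and Y\"uksel \cite[Theorem 4.4]{HY} extended P\k{e}ski's
characterization to a standard Borel state space and compact measurement
spaces, under an absolute continuity condition. They first develop an existence
theorem for equilibria and a converse to Blackwell's theorem, and then reduce
the game to single-agent problems.

In this paper we prove the theorem of \cite{HY} directly, from one least-squares
problem. The only preparation needed is an elementary lemma on limits of
stochastic kernels, which shows that this problem has a solution.

\section{Prior results and contributions}

\subsection{The ordering of information structures in zero-sum games}

Throughout, $\X$, $\Y^1$, $\Y^2$ are nonempty standard Borel spaces, that is,
Borel subsets of complete separable metric spaces, and $\zeta$ is a probability
measure on $\X$. An \emph{information structure} is a probability measure $\mu$
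on $\X\times\Y^1\times\Y^2$ whose first marginal is $\zeta$. The state is $x$,
and Player $i$ observes $y^i$. Player 1 minimizes and Player 2 maximizes.

Let $\GG$ be the class of games $G=(c,\UU^1,\UU^2)$ in which the action spaces
$\UU^i$ are nonempty compact metric spaces and the cost
$c:\X\times\UU^1\times\UU^2\to\mathbb{R}$ is bounded, measurable, and
continuous in $(u^1,u^2)$ for each $x$. The set $\Gamma^i$ of policies of
Player $i$ consists of all stochastic kernels from $\Y^i$ to $\UU^i$. Put
\begin{align}
V_G^\mu(\gamma^1,\gamma^2)&=\int c(x,u^1,u^2)\,\gamma^1(du^1|y^1)\,
\gamma^2(du^2|y^2)\,\mu(dx,dy^1,dy^2),\nonumber\\
V^*(G,\mu)&=\inf_{\gamma^1\in\Gamma^1}\sup_{\gamma^2\in\Gamma^2}
V_G^\mu(\gamma^1,\gamma^2).\label{value}
\end{align}
In \cite{HY}, $V^*(G,\mu)$ is defined as the expected cost at a saddle point.
The cost at any saddle point equals \eqref{value}, so the two definitions agree.
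(Saddle points do exist; see Proposition \ref{saddle}.)

\begin{definition}
The structure $\mu$ is \emph{better for the maximizer} than $\nu$, written
$\nu\lesssim\mu$, if $V^*(G,\nu)\le V^*(G,\mu)$ for every $G\in\GG$.
\end{definition}

\begin{definition}
Let $K^i$ be the set of stochastic kernels from $\Y^i$ to itself. For
$\kappa^i\in K^i$, the \emph{garbling} $\kappa^i\mu$ is the information
structure obtained from $\mu$ by replacing $y^i$ with a sample from
$\kappa^i(\cdot|y^i)$. Thus, with $-i$ denoting the other player,
\begin{equation}\label{garble}
(\kappa^i\mu)(A\times B^1\times B^2)
=\int 1_A(x)\,1_{B^{-i}}(y^{-i})\,\kappa^i(B^i|y^i)\,d\mu .
\end{equation}
\end{definition}

\begin{theorem}[Hogeboom-Burr and Y\"uksel {\cite[Theorem 4.4]{HY}}]\label{HYthm}
Let $\Y^1,\Y^2$ be compact, and let each of the information structures $\mu,\nu$
be absolutely continuous with respect to a product probability measure
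$\zeta\otimes\bar Q^1\otimes\bar Q^2$. Then $\nu\lesssim\mu$ if and only if
$\kappa^1\nu=\kappa^2\mu$ for some $\kappa^1\in K^1$ and $\kappa^2\in K^2$.
\end{theorem}

\subsection{Earlier arguments}

The converse to Blackwell's theorem in \cite{HY} is proved by separation in a
locally convex space of measures, after the set of garblings has been shown to
be compact by means of the $w$-$s$ topology. These methods are carried over to
teams in \cite{HYteams}.

The argument closest to ours is that of Gensbittel, P\k{e}ski and Renault
\cite[Theorem 1]{GPR19}, \cite[Theorem 1]{GPR22}. For finitely many states and
countably many measurements, they use Sion's minimax theorem to identify the
largest difference of values with a total variation distance between two sets
of garblings. We take from them the device of reading a garbling as a policy and
playing it against the identity policy, which gives \eqref{identity} below.
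Footnote 5 of the arXiv version of \cite{GPR22} refers to an appendix that
extends their result to uncountable information structures. We have not examined
that appendix, and we claim no priority for removing the assumptions of
Theorem \ref{HYthm}.

Our other ingredients are classical. Taking a nearest point is the textbook way
to separate convex sets in a Hilbert space, and is familiar in game theory from
\cite{Blackwell56}. Lemma \ref{limit} is a form of the known compactness of
randomized policies (compare \cite{MW}). We prove it by combining the weak
compactness theorem for statistical tests \cite{LR} with a standard construction
of regular conditional probabilities \cite{Gray}.

\subsection{Contributions}

Our contribution is a short proof of Theorem \ref{HYthm} that uses neither the
compactness of the $\Y^i$ nor absolute continuity (Theorem \ref{main}). The whole
proof consists of Lemmas \ref{limit}, \ref{forward} and \ref{converse}. The
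converse to Blackwell's theorem, which is an input in \cite{HY}, comes out as a
special case (Corollary \ref{cor}).

\section{Supporting Results on Stochastic Kernels and Saddle Points}

\subsection{On Limits of Stochastic Kernels}

Let $\DD=\{0,1\}^{\mathbb{N}}$ with the product topology, a compact metrizable
space. We use two textbook facts.

\begin{itemize}
\item[(F1)] \emph{Every standard Borel space is Borel isomorphic to a closed
subset of $\DD$.} An uncountable one is isomorphic to $\DD$ itself
\cite[Theorem 15.6]{Kechris}. A countable one is isomorphic to a finite set or to
a convergent sequence together with its limit.

\item[(F2)] \emph{If $\UU\subseteq\DD$ is closed, the clopen subsets of $\UU$
form a countable algebra that generates its Borel sets, and every finitely
additive probability on this algebra extends to a Borel probability measure.}
Indeed, the clopen sets are those determined by finitely many coordinates. By
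compactness, none of them is a union of infinitely many disjoint nonempty clopen
sets. Countable additivity is therefore automatic, and Carath\'eodory's
extension theorem applies.
\end{itemize}

\begin{lemma}\label{limit}
Let $\mu$ be an information structure, $\UU\subseteq\DD$ a nonempty closed set,
and $(\kappa_m)$ a sequence of stochastic kernels from $\Y^i$ to $\UU$. There is
a stochastic kernel $\kappa$ from $\Y^i$ to $\UU$ such that, along a subsequence,
\[
\kappa_m(B|y^i)\to\kappa(B|y^i)\quad\text{weakly in }L^2(\mu),
\text{ for every clopen }B\subseteq\UU .
\]
\end{lemma}

\begin{proof}
The functions $\kappa_m(B|y^i)$ lie in the unit ball of the closed subspace of
$L^2(\mu)$ formed by the measurable functions of $y^i$. A bounded sequence in a
Hilbert space has a weakly convergent subsequence, and there are countably many
clopen sets. So along a diagonal subsequence, $\kappa_m(B|y^i)$ has a weak limit
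$k_B(y^i)$ for every clopen $B$. Weak limits preserve nonnegativity and linear
identities. Hence the countably many relations
\[
k_B\ge0,\qquad k_{\UU}=1,\qquad
k_{B\cup B'}=k_B+k_{B'}\quad(B\cap B'=\emptyset)
\]
hold outside a single null Borel subset of $\Y^i$. On that subset, redefine $k_B$
to be $1_B(u_0)$ for a fixed $u_0\in\UU$. By (F2), for every $y^i$ the map
$B\mapsto k_B(y^i)$ extends to a probability measure $\kappa(\cdot|y^i)$. The
function $\kappa(B|\cdot)$ is measurable for clopen $B$, and so for all Borel $B$
by the $\pi$-$\lambda$ theorem.
\end{proof}

\subsection{On Saddle Points}

The next statement is known; see \cite{MS} and \cite[Theorems 3.1 and 3.2]{HY}.
\emph{It is not used in Section \ref{sec:main}.} We include a proof, along the
usual lines, only to confirm that \eqref{value} is always an equilibrium cost.

\begin{proposition}\label{saddle}
For every $G\in\GG$ and every information structure $\mu$, the function $V_G^\mu$
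has a saddle point.
\end{proposition}

\begin{proof}
Each $\UU^i$ is the image of $\DD$ under a continuous map
\cite[Theorem 4.18]{Kechris}, and the lexicographically least preimage gives a
Borel right inverse. Costs and policies thus lift to $\DD$, and we may take
$\UU^i=\DD$. Identify a policy, up to null sets, with the family
$(\gamma^i(B|y^i))_{B\text{ clopen}}$. This is a point in a countable product of
unit balls of the separable space $L^2(\mu)$. With the weak topology on each ball
the product is metrizable, so the convex set $\Gamma^i$ is compact by
Lemma \ref{limit}.

Let $c_m$ be obtained from $c$ by setting all coordinates of $u^1$ and $u^2$
after the $m$th to zero. Its expected cost is a finite sum of terms
$\int f(x)\gamma^1(B^1|y^1)\gamma^2(B^2|y^2)\,d\mu$ with $f$ bounded and $B^i$
clopen, and so is continuous in each policy separately. By uniform continuity
and dominated convergence, $\int\max_{u^1,u^2}|c-c_m|\,d\zeta\to0$. Hence
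$V_G^\mu$, as a uniform limit, is separately continuous too. By Fan's minimax
theorem \cite[Theorem 1]{Fan}, a separately continuous and separately affine
function on a product of two nonempty compact convex subsets of Hausdorff
topological vector spaces has a saddle point.
\end{proof}

\section{Comparison of Information Structures through a Least-Squares Problem}
\label{sec:main}

Fix two information structures $\mu$ and $\nu$. One direction holds because a
player can carry out a garbling as part of a policy.

\begin{lemma}\label{forward}
If $\kappa^1\nu=\kappa^2\mu$ for some $\kappa^1\in K^1$ and $\kappa^2\in K^2$,
then $\nu\lesssim\mu$.
\end{lemma}

\begin{proof}
Let $G\in\GG$, and write $\gamma^i\kappa^i$ for the policy that applies $\kappa^i$
and then $\gamma^i$. By Fubini's theorem, for all $\gamma^1,\gamma^2$,
\[
V_G^{\nu}(\gamma^1\kappa^1,\gamma^2)=V_G^{\kappa^1\nu}(\gamma^1,\gamma^2)
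=V_G^{\kappa^2\mu}(\gamma^1,\gamma^2)=V_G^{\mu}(\gamma^1,\gamma^2\kappa^2).
\]
Therefore
$V^*(G,\nu)\le\sup_{\gamma^2}V_G^{\nu}(\gamma^1\kappa^1,\gamma^2)
\le\sup_{\gamma^2}V_G^{\mu}(\gamma^1,\gamma^2)$.
Take the infimum over $\gamma^1$.
\end{proof}

For the other direction we construct a single game.

\begin{lemma}\label{converse}
If $\kappa^1\nu\ne\kappa^2\mu$ for all $\kappa^1\in K^1$ and $\kappa^2\in K^2$,
then $V^*(G,\nu)>V^*(G,\mu)$ for some $G\in\GG$ in which each $\UU^i$ is Borel
isomorphic to $\Y^i$.
\end{lemma}

\begin{proof}
The statement involves $\X,\Y^1,\Y^2$ only as measurable spaces, so by (F1) we may
take them to be closed subsets of $\DD$. List the rectangles
$A\times B^1\times B^2$ with clopen sides as $R_1,R_2,\dots$, allowing
repetitions. They form a $\pi$-system that generates the Borel sets, so two
probability measures that agree on all of them are equal.

\step{1} \emph{Minimize the squared error.} Define $d(\kappa^1,\kappa^2)\in\ell^2$ by
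\[
d_n(\kappa^1,\kappa^2)=2^{-n}\big[(\kappa^1\nu)(R_n)-(\kappa^2\mu)(R_n)\big],
\qquad n\ge1 .
\]
The map $d$ is affine on $K^1\times K^2$, so its range $D$ is convex. By
hypothesis, $0\notin D$.

The set $D$ has an element $d^*$ of least norm. To see this, take a minimizing
sequence $(\kappa^1_m,\kappa^2_m)$. Apply Lemma \ref{limit} to $(\kappa^1_m)$ under
$\nu$ and then to $(\kappa^2_m)$ under $\mu$, obtaining limits
$\kappa^1_*,\kappa^2_*$ along a common subsequence. The right side of
\eqref{garble} is the $L^2$ inner product of $\kappa^i(B^i|y^i)$ with a fixed
function. So along this subsequence $d(\kappa^1_m,\kappa^2_m)$ converges
coordinatewise to $d^*=d(\kappa^1_*,\kappa^2_*)$, and $\|d^*\|$ is minimal by
Fatou's lemma.

For $d\in D$ and $0<t\le1$, convexity gives $\|d^*+t(d-d^*)\|^2\ge\|d^*\|^2$.
Expanding, dividing by $t$ and letting $t\to0$, we obtain
\begin{equation}\label{nearest}
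\langle d^*,d\rangle\ge\|d^*\|^2>0\qquad\text{for all }d\in D .
\end{equation}

\step{2} \emph{Use the residual as the cost.} Let $G$ be the game with
\[
\UU^1=\Y^1,\qquad\UU^2=\Y^2,\qquad c=\sum_{n\ge1}2^{-n}d_n^*\,1_{R_n}.
\]
The action spaces are compact, and $c$ is a uniformly convergent sum of continuous
functions, so $G\in\GG$. Integrating term by term,
\begin{equation}\label{pairing}
\int c\,d(\kappa^1\nu)-\int c\,d(\kappa^2\mu)
=\big\langle d^*,d(\kappa^1,\kappa^2)\big\rangle .
\end{equation}
In this game $\Gamma^i=K^i$, and either player may use the identity policy
$u^i=y^i$. Letting the maximizer do so under $\nu$, and the minimizer under $\mu$,
gives
\begin{equation}\label{identity}
V^*(G,\nu)\ge\inf_{\kappa^1\in K^1}\int c\,d(\kappa^1\nu),\qquad
V^*(G,\mu)\le\sup_{\kappa^2\in K^2}\int c\,d(\kappa^2\mu).
\end{equation}
Subtracting, and using \eqref{pairing} and \eqref{nearest},
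\[
V^*(G,\nu)-V^*(G,\mu)\ge\inf_{d\in D}\langle d^*,d\rangle\ge\|d^*\|^2>0 .\qedhere
\]
\end{proof}

Together the two lemmas give the main result, which contains Theorem \ref{HYthm}.

\begin{theorem}\label{main}
Let $\X,\Y^1,\Y^2$ be standard Borel spaces, and let $\mu,\nu$ be information
structures with the same prior $\zeta$. Then $V^*(G,\nu)\le V^*(G,\mu)$ for every
$G\in\GG$ if and only if
\[
\kappa^1\nu=\kappa^2\mu\qquad\text{for some }\kappa^1\in K^1,\ \kappa^2\in K^2 .
\]
\end{theorem}

\begin{proof}
Sufficiency is Lemma \ref{forward}, and necessity is the contrapositive of
Lemma \ref{converse}.
\end{proof}

\begin{corollary}\label{cor}
Let $\mu,\nu$ be probability measures on $\X\times\Y^1$ with first marginal
$\zeta$. Consider all single-agent problems with a compact metric action space
and a bounded measurable cost that is continuous in the action. If in each of them
the optimal expected cost under $\nu$ is at most that under $\mu$, then
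$\mu=\kappa^1\nu$ for some $\kappa^1\in K^1$.
\end{corollary}

\begin{proof}
Let $\Y^2$ be a single point. Then $\kappa^2\mu=\mu$, and the game in
Lemma \ref{converse} is a single-agent problem, since $\UU^2$ is also a point.
\end{proof}

\subsection{Discussion}

Three choices make the proof short. First, we take limits of the kernels rather
than of joint laws. A weak $L^2$ limit of functions of $y^i$ is again a function of
$y^i$, so there is no need to prove that conditional independence survives a weak
limit of measures. That is the purpose of the $w$-$s$ topology in
\cite[Theorem 3.3]{HY}. Second, the residual is itself the required cost function.
One expansion of a square thus replaces both the Hahn--Banach theorem and the
identification of a dual space in \cite{HY}, and the minimax theorem in
\cite{GPR19,GPR22}. Third, as in the latter papers, the two garblings are found
together. We never select equilibrium policies or pass to single-agent problems.

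The third choice also avoids a difficulty. The proof of \cite[Lemma 4.3]{HY}
obtains one garbling relation between the $(x,y^1)$-marginals of $\nu$ and $\mu$
and another between their $(x,y^2)$-marginals, and infers from these that
$\kappa^1\nu=\kappa^2\mu$. The inference is valid when, under both structures,
$y^1$ and $y^2$ are conditionally independent given $x$. Absolute continuity alone
does not justify it, as the following variant of the example in
\cite[Section 4.1]{HY} shows.

\begin{example}
Let $x$ be a fair bit, and let $Q$ be the channel that flips a bit with probability
$1/4$. Under $\nu$, both players see the same output of $Q$. Under $\mu$, they see
conditionally independent outputs. The $(x,y^i)$-marginals of the two structures
agree, so both marginal relations hold. Suppose that $\kappa^1\nu=\kappa^2\mu$.
Taking marginals shows that $Q$ followed by $\kappa^i$ equals $Q$, for $i=1,2$. The
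matrix of $Q$ is invertible, so both kernels are the identity and $\nu=\mu$. But
the event $y^1=y^2$ has probability $1$ under $\nu$ and $5/8$ under $\mu$.
\hfill$\diamond$
\end{example}

The statement of \cite[Lemma 4.3]{HY} is nevertheless correct, since
Lemma \ref{converse} yields the equality of the joint laws directly.

\section{Conclusion}

For standard Borel state and measurement spaces, we have derived the garbling
characterization of the zero-sum ordering over $\GG$ from a single least-squares
problem. If its residual is zero, its solution is the required pair of garblings.
Otherwise the residual defines a game in which the ordering fails.

\begin{thebibliography}{99}

\bibitem{Blackwell53}
D.~Blackwell, \emph{Equivalent comparisons of experiments},
Ann. Math. Statist., 24 (1953), pp.~265--272.

\bibitem{Blackwell56}
D.~Blackwell, \emph{An analog of the minimax theorem for vector payoffs},
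Pacific J. Math., 6 (1956), pp.~1--8.

\bibitem{Fan}
K.~Fan, \emph{Minimax theorems},
Proc. Nat. Acad. Sci. U.S.A., 39 (1953), pp.~42--47.

\bibitem{GPR19}
F.~Gensbittel, M.~P\k{e}ski, and J.~Renault,
\emph{The large space of information structures}, arXiv:1904.00875, 2019.

\bibitem{GPR22}
F.~Gensbittel, M.~P\k{e}ski, and J.~Renault,
\emph{Value-based distance between information structures},
Theoretical Economics, 17 (2022), pp.~1225--1267; arXiv:2109.06656.

\bibitem{GM}
O.~Gossner and J.-F.~Mertens,
\emph{The value of information in zero-sum games}, preprint, 2001.

\bibitem{Gray}
R.~M.~Gray, \emph{Probability, Random Processes, and Ergodic Properties},
Springer, 1988.

\bibitem{HY}
I.~Hogeboom-Burr and S.~Y\"uksel,
\emph{Comparison of information structures for zero-sum games and a partial
converse to Blackwell ordering in standard Borel spaces}, arXiv:2005.06673, 2020.

\bibitem{HYteams}
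I.~Hogeboom-Burr and S.~Y\"uksel,
\emph{Zero-sum games involving teams against teams: Existence of equilibria, and
comparison and regularity in information}, arXiv:2206.12048, 2022.

\bibitem{Kechris}
A.~S.~Kechris, \emph{Classical Descriptive Set Theory}, Springer, 1995.

\bibitem{LR}
E.~L.~Lehmann and J.~P.~Romano, \emph{Testing Statistical Hypotheses}, 3rd ed.,
Springer, 2005.

\bibitem{MS}
J.~W.~Mamer and K.~E.~Schilling,
\emph{A zero-sum game with incomplete information and compact action spaces},
Math. Oper. Res., 11 (1986), pp.~627--631.

\bibitem{MW}
P.~R.~Milgrom and R.~J.~Weber,
\emph{Distributional strategies for games with incomplete information},
Math. Oper. Res., 10 (1985), pp.~619--632.

\bibitem{Peski}
M.~P\k{e}ski, \emph{Comparison of information structures in zero-sum games},
Games Econom. Behav., 62 (2008), pp.~732--735.

\end{thebibliography}

\end{document}
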